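# Positive Semi-Definite Selections of the Limiting Second-Order Subdifferential beyond Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chieu, Lee and Yen proved that the limiting second-order subdifferential of a $C^{1,1}$ function on $\mathbb R^n$ has a positive semi-definite selection at every local minimizer. We study how much of this survives when the gradient is not Lipschitz. For a $C^1$ function on an Asplund space, such a selection exists whenever the gradient is calm at the minimizer. For $C^{1,1}$ functions on $\mathbb R^n$ it can be chosen linear, but under calmness this fails for every $n\ge2$. For $n\ge4$, it can even happen that each positive semi-definite matrix is a selection only on a null set of directions. Without calmness, the limiting second-order subdifferential at a minimizer can be nonempty-valued and negative definite: in all directions on $\ell_2$, and outside one line on $\mathbb R^n$, $n\ge2$. These examples have quadratic growth, and near the minimizer their gradients can have any prescribed modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. A sufficient optimality condition on $\mathbb R^n$ under calmness is also given.

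*2020 Mathematics Subject Classification.* 49J52, 49J53, 90C46.

*Key words and phrases.* Limiting second-order subdifferential, optimality condition, calm gradient, linear selection.

## 1. Introduction

The limiting second-order subdifferential of Mordukhovich [13] replaces the Hessian of a function $\varphi$ by a set-valued map $u\mapsto\partial^2\varphi(\bar x)(u)$. For prox-regular and subdifferentially continuous functions on $\mathbb R^n$, its positive definiteness at a stationary point characterizes tilt stability [15]. Its positive semi-definiteness, however, is not necessary for a local minimum; see [4, Example 3.2] and [6, Example 4.14]. Necessary conditions therefore assert that *some* element is nonnegative in each direction. Hiriart-Urruty, Strodiot and Nguyen [8] proved such a condition for the generalized Hessian of a $C^{1,1}$ function. Chieu, Lee and Yen [4, Theorem 3.7] showed that, at a local minimizer $\bar x$ of a $C^{1,1}$ function on $\mathbb R^n$, there is a selection $z(u)\in\partial^2\varphi(\bar x)(u)$ with $\langle z(u),u\rangle\ge0$ for all $u$. Related results for Lipschitz gradients appear in [9, 10, 12].

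Outside the class $C^{1,1}$, necessary conditions based on Fréchet coderivatives are available when the gradient is calm at the minimizer ([4, Theorem 3.3] and [1]) or the function is prox-regular [11]. Constrained problems with $C^1$ data are treated in [14]. Bednařík and Pastor [3] used a calmness-type hypothesis to obtain sufficient conditions in terms of directional derivatives. We know of no earlier work that determines how much regularity the selection theorem of [4] requires, or whether a single matrix can supply the selection when the gradient is not Lipschitz.

This paper addresses both questions. We first show that calmness of the gradient at the minimizer yields a positive semi-definite selection on every Asplund space. Three constructions then limit any further improvement. In the first, the gradient is not calm and
$$\partial^2\varphi(\bar x)(u)=\{-\mu u\mid \mu\ge1\}$$
for all $u\ne0$ in $\ell_2$, or for all $u$ outside one line in $\mathbb R^n$, $n\ge2$. Thus every element has the wrong sign in these directions. In the second, on $\mathbb R^n$ with $n\ge2$, the gradient is calm but no positive semi-definite selection is linear, although Jensen's lemma provides a linear one in the $C^{1,1}$ case. In the third, on $\mathbb R^n$ with $n\ge4$, the gradient is calm and, for each positive semi-definite matrix $A$, the inclusion $Au\in\partial^2\varphi(\bar x)(u)$ fails for almost every $u$. Each function has a global minimizer with quadratic growth. Near that point, its gradient can be given any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$.

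Section 2 collects the tools. Section 3 contains the necessary condition and the three constructions. Section 4 treats sufficiency on $\mathbb R^n$.

## 2. Preliminaries

We follow the notation of [13]. Let $X$ be a Banach space and let $\varphi:X\to\mathbb R$ be a $C^1$ function. Directions $u$ are always taken in $X\subset X^{**}$. The *Fréchet second-order subdifferential* $\widehat\partial^2\varphi(x)(u)$ consists of all $z\in X^*$ with
$$\limsup_{y\to x}\frac{\langle z,y-x\rangle-\langle\nabla\varphi(y)-\nabla\varphi(x),u\rangle}{\|y-x\|+\|\nabla\varphi(y)-\nabla\varphi(x)\|}\le0. \tag{2.1}$$
The *limiting second-order subdifferential* $\partial^2\varphi(x)(u)$ consists of all $z$ such that $(z,-u)$ is a limiting normal to $\operatorname{gph}\nabla\varphi$ at $(x,\nabla\varphi(x))$. The gradient is *calm* at $\bar x$ with constant $\ell>0$ if
$$\|\nabla\varphi(x)-\nabla\varphi(\bar x)\|\le\ell\|x-\bar x\|\quad\text{for all $x$ near }\bar x.$$

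Write $\widehat\partial$ for the Fréchet subdifferential and put $h_u:=\langle\nabla\varphi(\cdot),u\rangle$. We use three standard facts from [13].

**(F1)** One has $\widehat\partial h_u(x)\subset\widehat\partial^2\varphi(x)(u)$, with equality if $\nabla\varphi$ is calm at $x$. If $\varphi$ is $C^2$ near $x$, both sets equal $\{\nabla^2\varphi(x)u\}$.

**(F2)** If $x_k\to\bar x$, $u_k\to u$ weakly, $z_k\to z$ weakly$^*$, and $z_k\in\widehat\partial^2\varphi(x_k)(u_k)$, then $z\in\partial^2\varphi(\bar x)(u)$. In a Hilbert space, every element of $\partial^2\varphi(\bar x)(u)$ arises in this way.

**(F3)** In the dual of an Asplund space, bounded sequences have weak$^*$ convergent subsequences. Moreover, the fuzzy sum rule holds on such a space [13, Theorem 2.33]. Namely, let $y_0$ be a local minimizer of $f_1+f_2$, where $f_1$ is continuous and $f_2$ is Lipschitz near $y_0$. For each $\varepsilon>0$ there are $y_1,y_2$ arbitrarily close to $y_0$ and $y_i^*\in\widehat\partial f_i(y_i)$ with $\|y_1^*+y_2^*\|\le\varepsilon$.

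**Definition 2.1.** A *selection* of $\partial^2\varphi(\bar x)$ is a map $z:X\to X^*$ with $z(u)\in\partial^2\varphi(\bar x)(u)$ for all $u$. A single-valued or set-valued map $T$ is *positive semi-definite* if $\langle z,u\rangle\ge0$ whenever $z\in T(u)$. It is *positive definite* if the inequality is strict for $u\neq0$. Matrices are not assumed to be symmetric.

Throughout, $\omega:(0,\infty)\to(0,\infty)$ is an arbitrary nondecreasing function with
$$\omega(t)/t\to\infty\quad\text{as }t\downarrow0 .$$
We say that $\varphi$ is $C^{1,\omega}$ near $0$ if $\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\omega(\|x-y\|)$ for all distinct $x,y$ near $0$. The function $\Lambda$ of the next lemma is used in all our examples.

**Lemma 2.2.** *There is a nonincreasing $C^\infty$ function $\Lambda:(0,\infty)\to[1,\infty)$ such that, as $r\downarrow0$,*
$$\Lambda(r)\to\infty,\qquad r\Lambda(r)\to0,\qquad r\Lambda'(r)\to0,\qquad r^2\Lambda''(r)\to0, \tag{2.2}$$
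*and the following holds. If $\varphi$ is a $C^1$ function on a Hilbert space and, for some $C$, its gradient is Lipschitz around each small $x\ne0$ with constant $C\Lambda(\|x\|)$, then $\varphi$ is $C^{1,\omega}$ near $0$.*

*Proof.* Take a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Choose $s_j\ge0$ such that $s_{j+1}\ge s_j+j$ and $\omega(r)/r\ge j(j+1)$ whenever $\ln(1/r)\ge s_j$. Put
$$\Lambda(r):=1+\sum_{j\ge1}\chi\Big(\frac{\ln(1/r)-s_j}{j}\Big).$$
For $s_j\le\ln(1/r)\le s_{j+1}$ we have $j\le\Lambda(r)\le j+1$ and $r\Lambda(r)\le\omega(r)/j$, while $r\Lambda'$ and $r^2\Lambda''$ are $O(1/j)$. In particular, $|r\Lambda'|\le c$ for some $c$, so $\Lambda(s)\le\Lambda(t)+c\ln(t/s)$ for $s\le t$. These estimates give (2.2).

Let $x,y$ be small and put $t=\|x-y\|$. A point of $[x,y]$ at distance $s$ from the least-norm point of this segment has norm at least $s$. Hence
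$$\|\nabla\varphi(x)-\nabla\varphi(y)\|\le2C\int_0^t\Lambda(s)\,ds\le2C(1+c)\,t\Lambda(t),$$
which is at most $\omega(t)$ for small $t$. □

## 3. Necessary Optimality Conditions

We start with a two-sided estimate at a stationary point. Since $h_u$ need not be Lipschitz, the difficulty is to find subgradients of $h_u$ that have the required slope and also stay bounded. For the lower bound on the slope, we achieve this by minimizing a combination of $h_u$ and $\varphi$ itself.

**Theorem 3.1.** *Let $\varphi$ be a $C^1$ function on an Asplund space $X$. Suppose that $\nabla\varphi(\bar x)=0$ and that $\nabla\varphi$ is calm at $\bar x$ with constant $\ell$. For $u\in X$, put*
$$d(u):=\liminf_{\tau\downarrow0}\frac{2\big(\varphi(\bar x+\tau u)-\varphi(\bar x)\big)}{\tau^2}.$$
*Then there are $z^-,z^+\in\partial^2\varphi(\bar x)(u)$, of norm at most $13\ell\|u\|$, such that*
$$\langle z^-,u\rangle\le d(u)\le\langle z^+,u\rangle .$$

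*Proof.* The case $u=0$ is trivial. We may assume that $\bar x=0$, $\varphi(0)=0$ and $\|u\|=1$. Write $h=h_u$, $f(\tau)=\varphi(\tau u)$ and $d=d(u)\in[-\ell,\ell]$. Fix $\varepsilon\in(0,\ell)$. Choose $\delta\in(0,\varepsilon)$ such that the calmness inequality holds for $\|x\|\le2\delta$ and
$$2f(\tau)\ge(d-\varepsilon)\tau^2\quad\text{for }0\le\tau\le\delta. \tag{3.1}$$
Let $\kappa\in\{0,2\}$ and $a:=(1+\kappa/2)d+\varepsilon$. On the closed set
$$D:=\{(x,\tau)\mid0\le\tau\le\delta,\ \|x-\tau u\|\le\tau\},$$
define $E(0,0):=0$ and, for $\tau>0$,
$$E(x,\tau):=h(x)+\frac{\kappa\varphi(x)}{\tau}-a\tau+\frac{9\ell}{\delta}\tau^2+9\ell\|x-\tau u\| .$$
On $D$ we have $|h(x)|\le2\ell\tau$ and $|\varphi(x)|\le2\ell\tau^2$. Also $a<3\ell$. Thus $E$ is bounded and continuous on $D$, and
$$E(x,\tau)\ge9\ell\big(-\tau+\tau^2/\delta+\|x-\tau u\|\big).$$
Consequently, every point where $E<0$ is interior to $D$.

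Such points exist. Otherwise $E(\tau u,\tau)\ge0$ for all $\tau\le\delta$, and so
$$(\tau^\kappa f)'\ge(a-\varepsilon/2)\tau^{\kappa+1}$$
for small $\tau>0$. Integration gives $d\ge(a-\varepsilon/2)/(1+\kappa/2)>d$, which is impossible.

By Ekeland's principle, there is $(x_0,\tau_0)\in D$ with $E(x_0,\tau_0)<0$ that minimizes $E+\varepsilon(\|x-x_0\|+|\tau-\tau_0|)$ on $D$. Write this function as $f_1+f_2$, where
$$f_2(x,\tau):=9\ell\|x-\tau u\|+\varepsilon(\|x-x_0\|+|\tau-\tau_0|).$$
The first term of $f_2$ is constant in the direction $(u,1)$. Every subgradient $(\xi,\beta)$ of $f_2$ therefore satisfies $\|\xi\|\le9\ell+\varepsilon$ and $|\langle\xi,u\rangle+\beta|\le2\varepsilon$. The Fréchet subgradients of $f_1$ at $(x,\tau)$ are the pairs
$$\Big(z+\frac{\kappa\nabla\varphi(x)}\tau,\ -\frac{\kappa\varphi(x)}{\tau^2}-a+\frac{18\ell\tau}\delta\Big),\qquad z\in\widehat\partial h(x).$$
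Apply (F3) on $X\times\mathbb R$ with the sum norm. We obtain $(x,\tau)\in D$ with $E(x,\tau)<0$ and $z\in\widehat\partial h(x)$ such that $\|z\|\le13\ell+2\varepsilon$ and
$$\Big|\langle z,u\rangle+\frac{\kappa h(x)}\tau-\frac{\kappa\varphi(x)}{\tau^2}-a+\frac{18\ell\tau}\delta\Big|\le4\varepsilon. \tag{3.2}$$

*Case 1: $\kappa=0$.* Then (3.2) gives $\langle z,u\rangle\le d+5\varepsilon$.

*Case 2: $\kappa=2$.* Use $E(x,\tau)<0$ to eliminate $h(x)$ from (3.2). This yields
$$\langle z,u\rangle\ge\frac{6\varphi(x)}{\tau^2}+\frac{18\ell\|x-\tau u\|}\tau-a-4\varepsilon .$$
Calmness gives $\varphi(x)\ge f(\tau)-2\ell\tau\|x-\tau u\|$. Together with (3.1), this implies
$$\langle z,u\rangle\ge3(d-\varepsilon)-a-4\varepsilon=d-8\varepsilon .$$

In both cases $\|x\|\le2\varepsilon$. Let $\varepsilon\downarrow0$ along a sequence for which the corresponding $z$ converge weakly$^*$. By (F1) and (F2), the limit is the required $z^-$ in Case 1 and $z^+$ in Case 2. □

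At a local minimizer we have $\nabla\varphi(\bar x)=0$ and $d(u)\ge0$. Choosing $z(u)=z^+$ gives the following extension of [4, Theorem 3.7].

**Corollary 3.2.** *Let $\bar x$ be a local minimizer of a $C^1$ function $\varphi$ on an Asplund space. If $\nabla\varphi$ is calm at $\bar x$ with constant $\ell$, then $\partial^2\varphi(\bar x)$ has a positive semi-definite selection with $\|z(u)\|\le13\ell\|u\|$ for all $u$.*

Calmness cannot be replaced by the $C^{1,\omega}$ property, even if $\partial^2\varphi(\bar x)$ is assumed to have nonempty values.

**Theorem 3.3.** *Let either $X=\mathbb R^n$ with $n\ge2$ and $W=\mathbb Re_n$, or $X=\ell_2$ and $W=\{0\}$. There is a $C^1$ function $\varphi$ on $X$ that is $C^\infty$ off the origin and $C^{1,\omega}$ near it, with $\varphi(0)=0$ and $\varphi(x)\ge\|x\|^2/4$, such that*
$$\partial^2\varphi(0)(u)\supset\{-\mu u\mid\mu\ge1\}\quad\text{for all }u\in X.$$
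*Equality holds for every $u\notin W$.*

*Proof.* Write $r=\|x\|$ and put $\Phi(x):=\frac12\Lambda(r)r^2$, $\Phi(0):=0$. By (2.2),
$$\nabla\Phi(x)=(\Lambda(r)+o(1))x,\qquad\nabla^2\Phi(x)=\Lambda(r)I+o(1)\qquad(x\to0). \tag{3.3}$$
We modify $\Phi$ in the disjoint closed balls $B_k$ with centers $a_k=4^{-k}e_1$ and radii $\rho_k=4^{-k-1}$. Set $\Lambda_k=\Lambda(4^{-k})$. By (2.2), $\Lambda(r)=\Lambda_k+o(1)$ uniformly on $B_k$.

*Step 1: a path of operators.* Put $n_k=n$ if $X=\mathbb R^n$, and $n_k=k$ if $X=\ell_2$. Let $\Pi_k$ be the projection onto the first $n_k$ coordinates, and let $v_k=e_{n_k}$. Starting from $\Lambda_kI$, alternate the following two moves.

(a) Decrease the diagonal entry belonging to $v_k$ from $\Lambda_k$ to $-\Lambda_k$.

(b) Choose $i<n_k$ whose diagonal entry is still positive. Interchange this entry with that of $v_k$ by conjugating with rotations in the plane spanned by $e_i$ and $v_k$.

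After $n_k$ moves of type (a), the first $n_k$ entries equal $-\Lambda_k$. During a move of type (b), the operator is $\Lambda_k$ times an isometry. Hence every operator $H$ met so far satisfies
$$\|Hu\|\ge\Lambda_k\|u-\langle u,v_k\rangle v_k\|\quad\text{for all }u. \tag{3.4}$$
Finish the path with
$$H=-\mu\Pi_k+\Lambda_k(I-\Pi_k),\qquad\mu\text{ decreasing from }\Lambda_k\text{ to }1. \tag{3.5}$$
Parametrize the whole path as a $C^\infty$ map $H_k$ on $\mathbb R$ that equals $\Lambda_kI$ on $(-\infty,0]$ and is constant on $[1,\infty)$. Its values are self-adjoint and have norm at most $\Lambda_k$.

*Step 2: the function.* We use the standard logarithmic cutoff. For $\gamma_k\in(0,1)$, put
$$\sigma_k(y):=\gamma_k\ln(\rho_k/\|y\|),\qquad\beta_k(y):=\tfrac12\big\langle\big(H_k(\sigma_k(y))-\Lambda_kI\big)y,y\big\rangle,$$
where $H_k(\sigma_k(0))$ means $H_k(1)$. The function $\beta_k$ is $C^\infty$, is quadratic near $0$, and vanishes for $\|y\|\ge\rho_k$. Since $\|\nabla\sigma_k(y)\|=\gamma_k/\|y\|$ and $\|\nabla^2\sigma_k(y)\|\le\gamma_k/\|y\|^2$, we can choose $\gamma_k$ so small that
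$$\big\|\nabla^2\beta_k(y)-H_k(\sigma_k(y))+\Lambda_kI\big\|\le1/k\quad\text{for all }y.$$
Take $k_0$ such that $\Lambda_k\le2\Lambda(r)$ on $B_k$ for $k\ge k_0$, and define
$$\varphi(x):=\Phi(x)+\sum_{k\ge k_0}\beta_k(x-a_k).$$
On $B_k$ we have $\rho_k\le r/3$, so $|\beta_k(x-a_k)|\le\Lambda_k\rho_k^2\le\frac29\Lambda(r)r^2$. Hence $\varphi(x)\ge r^2/4$. Moreover,
$$\nabla^2\varphi(x)=H_k(\sigma_k(x-a_k))+o(1)\quad\text{uniformly on }B_k\text{ as }k\to\infty. \tag{3.6}$$
Near $0$, the function, its gradient and its Hessian are $O(r^2\Lambda)$, $O(r\Lambda)$ and $O(\Lambda)$, respectively. Thus $\varphi$ is $C^1$ with $\nabla\varphi(0)=0$, and Lemma 2.2 applies.

*Step 3: the second-order subdifferential.* Let $u\ne0$. The points $y_k=-2\cdot4^{-k}u/\|u\|$ lie outside all the balls. By (3.3), the quotient in (2.1) at $x=0$ tends to $\|u\|$ along $y_k$. Therefore $\widehat\partial^2\varphi(0)(u)=\emptyset$.

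Now let $u\notin W$ and $z\in\partial^2\varphi(0)(u)$. By (F2) and the preceding paragraph, there are nonzero $x_j\to0$ and vectors $u_j$ such that $u_j\to u$ and $z_j:=\nabla^2\varphi(x_j)u_j\to z$ weakly. Both sequences are bounded.

If infinitely many $x_j$ lie outside the modified balls, (3.3) forces $u=0$. Hence we may assume that $x_j\in B_k$ with $k=k(j)\to\infty$. If the operator in (3.6) satisfies (3.4) for infinitely many $j$, then $u_j-\langle u_j,v_k\rangle v_k\to0$ along these $j$. This gives $u\in W$, because $v_k=e_n$ in $\mathbb R^n$ and $v_k\to0$ weakly in $\ell_2$.

So the operator is eventually of the form (3.5), with some $\mu_j\ge1$. For each fixed $i$,
$$\langle z_j,e_i\rangle=-\mu_j\langle u_j,e_i\rangle+o(1).$$
Choosing $i$ with $\langle u,e_i\rangle\ne0$ shows that $\mu_j$ converges to some $\mu\ge1$. It follows that $z=-\mu u$.

Conversely, fix $u\in X$ and $\mu\ge1$. For large $k$, choose $x_k\in B_k$ at which the operator in (3.6) is (3.5) with this $\mu$. Then $\Pi_ku\to u$ and $\nabla^2\varphi(x_k)\Pi_ku\to-\mu u$, so $-\mu u\in\partial^2\varphi(0)(u)$. □

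**Remark 3.4.** On $\mathbb R^n$, $n\ge2$, an exceptional line is unavoidable for $C^1$ functions that are $C^2$ off a local minimizer $0$. More precisely, either $\partial^2\varphi(0)$ is positive semi-definite, or $0\in\partial^2\varphi(0)(v)$ for all $v$ on some line.

Indeed, if $\nabla^2\varphi\succeq0$ on a punctured ball, then $\varphi$ is convex near $0$, and the first alternative holds by [15, Theorem 2.1]. Otherwise, the least eigenvalue of $\nabla^2\varphi$ is negative somewhere in each punctured ball of radius $\varepsilon$. For small $w\neq0$, the function $\varphi+\varepsilon\|\cdot\|^2-\langle w,\cdot\rangle$ has a nonzero local minimizer in that ball, where the least eigenvalue of $\nabla^2\varphi$ is at least $-2\varepsilon$. By connectedness, this eigenvalue lies in $[-2\varepsilon,0]$ at some point of the punctured ball. A limit of corresponding unit eigenvectors, as $\varepsilon\downarrow0$, spans the required line.

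We next ask whether the selection in Corollary 3.2 can be linear. For Lipschitz gradients on $\mathbb R^n$ the answer is yes. This is a standard consequence of Jensen's lemma from viscosity theory, and we include it only for comparison. See [2] for related links between generalized Hessians and viscosity subjets.

**Proposition 3.5.** *If $\varphi:\mathbb R^n\to\mathbb R$ is $C^{1,1}$ near a local minimizer $\bar x$, then $\partial^2\varphi(\bar x)$ has a linear, symmetric, positive semi-definite selection.*

*Proof.* Jensen's lemma [5, Lemma A.3] concerns a semiconvex function $\psi$ with a strict local maximizer. It states that, in each neighborhood of this maximizer, the points at which some linear perturbation of $\psi$ has a local maximum form a set of positive measure. Apply it to $\psi=-\varphi-\|\cdot-\bar x\|^2/k$. Together with Rademacher's theorem, it gives points $x_k\to\bar x$ at which $\nabla\varphi$ is differentiable and $\nabla^2\varphi(x_k)\succeq-(2/k)I$. These Hessians are bounded and symmetric. By (F1) and (F2), any cluster point is the required selection. □

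Under calmness, the conclusion already fails in the plane.

**Theorem 3.6.** *For every $n\ge2$ there is a $C^1$ function $\varphi$ on $\mathbb R^n$, $C^{1,\omega}$ near $0$, with $\varphi(0)=0$ and $\varphi(x)\ge\|x\|^2/2$, such that $\nabla\varphi$ is calm at $0$ and no linear selection of $\partial^2\varphi(0)$ is positive semi-definite.*

*Proof.* It suffices to treat $n=2$. For larger $n$, construct the planar function for $\omega/2$ and add $\frac12\sum_{i>2}x_i^2$. The graph of the gradient is then a product, so the upper left $2\times2$ block of a linear selection is a linear selection for the planar function.

Let $I_1=[-2,3]$ and $I_2=[-1,2]$, and let $\pi_i$ be the projection of $\mathbb R$ onto $I_i$. For $r=\|x\|>0$, put $\eta(x)=r/\Lambda(r)$ and define the Moreau-type regularizations
$$K_i(x):=\max_{c\in I_i}\big(cx_i-\tfrac12\eta(x)c^2\big).$$
Set
$$\varphi(x):=\tfrac12\|x\|^2+K_1(x)K_2(x),\qquad\varphi(0):=0.$$
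The maximum is attained at $c_i=\pi_i(y_i)$, where $y_i=x_i/\eta$. Thus $0\le K_i\le3r$, and $K_i$ is $C^1$ off the origin with
$$\nabla K_i=c_ie_i-\tfrac12c_i^2\nabla\eta .$$
By (2.2), $\nabla\eta=O(1/\Lambda)$ and $\nabla^2\eta=O(1/(r\Lambda))$. Hence $\nabla\varphi(x)=O(r)$, so $\varphi$ is $C^1$ and its gradient is calm at $0$. Where $y_i\in I_i$, we have
$$\nabla y_i=(e_i-y_i\nabla\eta)/\eta=(e_i+o(1))/\eta . \tag{3.7}$$
Therefore $c_i$ and $\nabla\varphi$ have local Lipschitz constants $O(1/\eta)$ and $O(\Lambda)$, respectively. Lemma 2.2 applies.

Below, $a\in\{-2,3\}$ and $b\in\{-1,2\}$ denote endpoints of $I_1$ and $I_2$, and
$$Q_{ab}:=\begin{pmatrix}1&ab\\ab&1\end{pmatrix}.$$
The four products $ab$ are distinct, and each $Q_{ab}$ is indefinite.

*Step 1: the origin.* If $ax_1>0$ and $bx_2>0$, then $\nabla\varphi(\tau x)/\tau\to Q_{ab}x$ as $\tau\downarrow0$. By (F1), any $z\in\widehat\partial^2\varphi(0)(u)$ therefore satisfies $\langle z,x\rangle\le\langle Q_{ab}u,x\rangle$ on the closure of this quadrant. Taking $x=\pm e_1$ gives
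$$u_1-2bu_2\le z_1\le u_1+3bu_2$$
for both values of $b$. Hence $u_2=0$. Taking $x=\pm e_2$ similarly gives $u_1=0$. So $\widehat\partial^2\varphi(0)(u)=\emptyset$ for $u\ne0$.

*Step 2: the limiting elements.* Let $u_1u_2\ne0$ and $z\in\partial^2\varphi(0)(u)$. We claim that, for some $a,b$, one of the following holds:

(i) $z=Q_{ab}u$;

(ii) $z_1=u_1+ab\,u_2$ and $bu_2<0$;

(iii) $z_2=u_2+ab\,u_1$ and $au_1<0$.

Take $x^k\to0$, $u^k\to u$ and $z^k\to z$ as in (F2). By Step 1, we may assume that $x^k\ne0$. We pass to subsequences freely, and first suppose that $|x_1^k|\ge|x_2^k|$. Then $|y_1(x^k)|\to\infty$. Hence $c_1$ equals a fixed endpoint $a$ near $x^k$, and $K_1(x^k)\ge\|x^k\|/2$.

We have $h_{u^k}(x)=G_k(x,c_1(x),c_2(x))$, where
$$G_k(x,c_1,c_2):=\langle u^k,x\rangle+\sum_{i=1}^2K_{3-i}(x)\Big(c_iu_i^k-\tfrac12c_i^2\langle u^k,\nabla\eta(x)\rangle\Big)$$
is $C^1$ for $x\ne0$. At $(x^k,a,c_2(x^k))$, its relevant partial derivatives are
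$$g_k:=\nabla_xG_k=u+a\,c_2(x^k)(u_2,u_1)+o(1),\qquad w_k:=\partial_{c_2}G_k=K_1(x^k)(u_2+o(1)).$$
Since $c_2$ is Lipschitz near $x^k$, (F1) gives
$$z^k-g_k\in\widehat\partial(w_kc_2)(x^k).$$

If $y_2(x^k)\notin I_2$ along a subsequence, then $c_2$ is locally a constant endpoint $b$, and (i) follows. Otherwise, (3.7) shows that $y_2$ is a submersion near $x^k$, so
$$z^k-g_k=\lambda_k\frac{e_2+o(1)}{\eta(x^k)},\qquad\lambda_k\in\widehat\partial(w_k\pi_2)(y_2(x^k)).$$
The left side is bounded, while $|w_k|/\eta(x^k)\to\infty$. Thus $y_2(x^k)$ cannot be interior to $I_2$ for large $k$, since then $\lambda_k=w_k$. It is therefore an endpoint $b$. At $b$, the function $w_k\pi_2$ has a Fréchet subgradient only if its kink is convex, that is, only if $w_kb<0$. Hence $bu_2<0$. The first component of $z^k-g_k$ tends to zero, which proves (ii). The case $|x_2^k|\ge|x_1^k|$ gives (i) or (iii) in the same way.

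*Step 3: linear selections.* Let the matrix $A$ be a selection. There is at most one pair $(a,b)$ for which the first row of $A$ is $(1,ab)$. There is at most one pair $(a',b')$ for which its second row is $(a'b',1)$. Choose an open quadrant on which $bu_2>0$ and $a'u_1>0$, omitting either requirement if the corresponding pair does not exist. In this quadrant, (ii) and (iii) with $z=Au$ can hold only on finitely many lines. Hence (i) holds on the rest of the quadrant. This forces $A$ to be one of the four indefinite matrices $Q_{ab}$. □

The preceding proof uses the corners of the gradient graph, and it excludes a given matrix only on one quadrant. From dimension four on, every positive semi-definite matrix can be excluded in almost all directions, by a function that is smooth off its minimizer.

**Theorem 3.7.** *Let $n\ge4$ and $P=\operatorname{diag}(1,1,-1,\dots,-1)$. Define $\varphi(0):=0$ and*
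$$\varphi(x):=\frac1{40\|x\|^2}\sum_{i=1}^nx_i^4+\sqrt{\frac14\langle Px,x\rangle^2+\frac{\|x\|^4}{\Lambda(\|x\|)^2}}\qquad(x\ne0).$$
*Then $\varphi$ is $C^1$ on $\mathbb R^n$, $C^\infty$ off the origin and $C^{1,\omega}$ near it. Its gradient is calm at $0$, and $\varphi(x)\ge\|x\|^2/(40n)$. For every positive semi-definite matrix $A$, the set*
$$U_A:=\{u\in\mathbb R^n\mid Au\in\partial^2\varphi(0)(u)\}$$
*has Lebesgue measure zero.*

*Proof.* Denote the first summand of $\varphi$ by $q$. It is homogeneous of degree two, and $q(x)\ge\|x\|^2/(40n)$. For a unit vector $\theta$, put $S=\sum\theta_i^4$ and $\theta^3=(\theta_i^3)_i$. Then
$$40\nabla q(\theta)=4\theta^3-2S\theta,$$
$$40\nabla^2q(\theta)=12\operatorname{diag}(\theta_i^2)-8\big(\theta^3\theta^T+\theta(\theta^3)^T\big)+S(8\theta\theta^T-2I).$$
Consequently,
$$\|\nabla^2q(\theta)\|\le(12+16+6)/40<1. \tag{3.8}$$

Write $r=\|x\|$ and set
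$$p=\tfrac12\langle Px,x\rangle,\qquad\eta=r^2/\Lambda(r),\qquad R=\sqrt{p^2+\eta^2},\qquad t=p/R,\qquad s=\eta/R.$$
By (2.2), $\nabla\eta=O(r/\Lambda)$ and $\nabla^2\eta=O(1/\Lambda)$. Differentiation gives
$$\nabla\varphi=\nabla q+tPx+s\nabla\eta,\qquad\nabla^2\varphi=\nabla^2q+tP+s\nabla^2\eta+bb^T, \tag{3.9}$$
where
$$b:=\frac{sPx-t\nabla\eta}{\sqrt R}=\alpha\,\frac{Px}r+O(\Lambda^{-1/2}),\qquad\alpha:=\sqrt{s^3\Lambda}. \tag{3.10}$$
Hence $\nabla\varphi=O(r)$ and $\nabla^2\varphi=O(\Lambda)$. Together with Lemma 2.2, this proves the regularity assertions.

Let $\Gamma:=\{x\ne0\mid p(x)=0\}$. This is a smooth conical hypersurface with normal $Px$ at $x$, and it spans $\mathbb R^n$.

*Step 1: the origin.* Let $z\in\widehat\partial^2\varphi(0)(u)$. Testing along rays and using (F1), we obtain
$$\langle z,x\rangle\le\big\langle u,\nabla q(x)+(\operatorname{sgn}p(x))Px\big\rangle\quad\text{whenever }p(x)\ne0.$$
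Both sides are odd in $x$, so equality holds. Approaching $\Gamma$ from its two sides gives $\langle u,Px\rangle=0$ for all $x\in\Gamma$. Hence $u=0$.

*Step 2: the limiting elements.* Let $u\ne0$ and $z\in\partial^2\varphi(0)(u)$. We claim that there are a unit vector $\theta$ and $t\in[-1,1]$ such that, with $H:=\nabla^2q(\theta)+tP$, one of the following holds:

(1) $t=\pm1$ and $z=Hu$;

(2) $t=\pm1$, $\theta\in\Gamma$ and $z-Hu\in\mathbb RP\theta$;

(3) $\theta\in\Gamma$, $\langle u,P\theta\rangle=0$ and $z-Hu\in\mathbb RP\theta$.

By (F2) and Step 1, $z=\lim\nabla^2\varphi(x_k)u_k$ with $0\ne x_k\to0$ and $u_k\to u$. Use the index $k$ for values at $x_k$. We may assume that $x_k/r_k\to\theta$, $t_k\to t$ and $\alpha_k\to\bar\alpha\in[0,\infty]$. By (3.9),
$$z-Hu=\lim_{k\to\infty}\langle b_k,u_k\rangle b_k .$$
If $p(\theta)\ne0$, then $s_k=O(1/\Lambda(r_k))$. Thus $t=\pm1$ and $b_k\to0$, which gives (1). If $\theta\in\Gamma$ and $\bar\alpha<\infty$, then (3.10) gives $s_k\to0$ and $b_k\to\bar\alpha P\theta$, so (2) holds. If $\theta\in\Gamma$ and $\bar\alpha=\infty$, then $b_k/\alpha_k\to P\theta$. The existence of the displayed limit then yields (3).

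*Step 3: transversality.* Fix a positive semi-definite matrix $A$. Regard $t$ as an independent variable and put
$$V(x,t):=\nabla q(x)+tPx-A^Tx .$$
Consider the manifolds
$$M_1=(\mathbb R^n\setminus\{0\})\times\{\pm1\},\qquad M_2=\Gamma\times\{\pm1\},\qquad M_3=\Gamma\times\mathbb R .$$
At $(\theta,t)$, the function $\langle u,V\rangle$ has $x$-gradient $Hu-Au$ and $t$-derivative $\langle u,P\theta\rangle$. So if alternative $(j)$ holds with $z=Au$, then $(\theta,t)$ is a critical point of $\langle u,V\rangle$ on $M_j$. The critical value is zero, since $V$ is homogeneous of degree one in $x$ and the radial direction is tangent to $M_j$.

The parametric transversality theorem [7, Chapter 2, §3] states that, if $0$ is a regular value of a $C^\infty$ function $F:M\times\mathbb R^n\to\mathbb R$, then it is a regular value of $F(\cdot,u)$ for almost every $u$. Apply it to $F(m,u)=\langle u,V(m)\rangle$ with $M=M_j\cap\{V\ne0\}$. This function is a submersion because $\nabla_uF=V\neq0$. We conclude that, for all $u\in U_A$ outside a null set, the pair supplied by Step 2 satisfies
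$$V(\theta,t)=0. \tag{3.11}$$

*Step 4: finiteness.* We show that only finitely many unit vectors $\theta$ occur in solutions of (3.11) on $M_1\cup M_2\cup M_3$.

On $M_1$, fix $t=\pm1$, put $B=10(A^T-tP)$, and regard $\{1,\dots,n\}$ as a single block of indices. On $M_3\supset M_2$, put $B=10A^T$ and use the two blocks $\{1,2\}$ and $\{3,\dots,n\}$. In either case, (3.11) reads
$$\theta_i^3-\lambda_i\theta_i=(B\theta)_i,$$
where the numbers $\lambda_i$ depend on $(\theta,t)$ but agree within each block. Eliminating them, we obtain, for each block $J$,
$$\theta_i\theta_j(\theta_i^2-\theta_j^2)=\theta_j(B\theta)_i-\theta_i(B\theta)_j\quad(i,j\in J),\qquad\sum_{i\in J}\theta_i^2=c. \tag{3.12}$$
Here $c=1$ in the first case and $c=1/2$ in the second.

The set of complex solutions of (3.12) is bounded. Otherwise, normalizing an unbounded sequence of solutions would give $\zeta\in\mathbb C^n\setminus\{0\}$ with
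$$\zeta_i\zeta_j(\zeta_i^2-\zeta_j^2)=0\quad(i,j\in J),\qquad\sum_{i\in J}\zeta_i^2=0$$
for every block $J$. Within a block, the nonzero numbers $\zeta_i^2$ are then equal and have sum zero. So there are none, and $\zeta=0$, a contradiction. A compact subvariety of $\mathbb C^n$ is finite [16, Theorem 14.3.1], which proves the assertion.

*Step 5: conclusion.* Fix one of these finitely many vectors $\theta$. Alternative (3) confines $u$ to the hyperplane $(P\theta)^\perp$. Alternatives (1) and (2) confine it to one of the two subspaces
$$L_t:=\big\{u\mid(A-\nabla^2q(\theta)-tP)u\in\mathbb RP\theta\big\},\qquad t=\pm1.$$
Both eigenspaces of $P$ have dimension at least two. Hence there is a unit vector $w\perp P\theta$ with $tPw=-w$. By (3.8),
$$\langle(A-\nabla^2q(\theta)-tP)w,w\rangle\ge1-\|\nabla^2q(\theta)\|>0,$$
so $w\notin L_t$. Thus $U_A$ lies in the union of a null set and finitely many proper subspaces. □

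**Remark 3.8.** By Corollary 3.2, positive semi-definite selections exist for the function in Theorem 3.7. None of them can be assembled from countably many positive semi-definite matrices, with the matrix allowed to depend on the direction. We do not know whether the conclusion of Theorem 3.7 can occur under calmness for $n=2$ or $n=3$.

## 4. Sufficient Optimality Conditions

The other half of Theorem 3.1 extends the point-based sufficient condition of [4, Corollary 4.8] from Lipschitz to calm gradients. The passage from growth along rays to growth on a neighborhood uses calmness in the manner of Bednařík and Pastor [3].

**Theorem 4.1.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be $C^1$, with $\nabla\varphi(\bar x)=0$ and $\nabla\varphi$ calm at $\bar x$. If $\partial^2\varphi(\bar x)$ is positive definite, then there is $c>0$ such that*
$$\varphi(x)\ge\varphi(\bar x)+c\|x-\bar x\|^2\quad\text{for all $x$ near }\bar x.$$

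*Proof.* Assume that $\bar x=0$ and $\varphi(0)=0$. If the conclusion fails, there are $\tau_k\downarrow0$ and unit vectors $u_k\to u$ with $\varphi(\tau_ku_k)\le\tau_k^2/k$. Calmness with constant $\ell$ gives
$$|\varphi(\tau_ku)-\varphi(\tau_ku_k)|\le\ell\tau_k^2\|u-u_k\|$$
for large $k$. Hence $d(u)\le0$. By Theorem 3.1, some $z^-\in\partial^2\varphi(0)(u)$ satisfies $\langle z^-,u\rangle\le0$, contrary to positive definiteness. □

Here too, calmness cannot be replaced by the $C^{1,\omega}$ property.

**Example 4.2.** Let $\psi=-\Phi$ on $\mathbb R^n$, with $\Phi$ as in (3.3). This function is $C^{1,\omega}$ near $0$ and has a strict maximum there. The first two paragraphs of Step 3 in the proof of Theorem 3.3, with the sign of $y_k$ reversed, apply to $\psi$. Together with (3.3), they show that $\partial^2\psi(0)(u)=\emptyset$ for $u\ne0$. So $\partial^2\psi(0)$ is positive definite.

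On $\ell_2$, the same failure occurs with nonempty values. If $\varphi$ is the function of Theorem 3.3, then $-\varphi$ has a strict global maximum at $0$, although
$$\partial^2(-\varphi)(0)(u)=\partial^2\varphi(0)(-u)=\{\mu u\mid\mu\ge1\}\quad\text{for all }u\ne0.$$
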